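# Plausible Screening Using Convex Sample Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Plausible screening uses convexity of a simulation's expected performance to eliminate solutions that were never simulated. That convexity is often established by showing that every sample path is convex, after which the paths play no further role. We show that this step can increase the number of solutions that must be simulated from polynomial to exponential in the dimension. We propose a procedure that imposes convexity on each replication separately. It has finite-sample confidence with a cutoff that does not depend on the experimental set, and it is consistent for the smallest subset the outputs can identify. For allocation problems with $d$ activities, in which each path is nonlinear in at most $r$ random directions, it attains resolution $\varepsilon$ by simulating $\binom{d}{r+1}(O(1)/\varepsilon)^r$ solutions. For small $\varepsilon$ this is optimal among single-stage procedures. Knowing only that the mean is convex, the optimal number on the same problems is $\exp(\Theta(r\varepsilon^{-2}\log(d\varepsilon^2/r)))$ for $\sqrt{r/d}\lesssim\varepsilon\lesssim 1$.

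## 1 Introduction

Screening procedures remove inferior solutions from consideration while protecting good ones with a prescribed probability. The plausible screening framework of Eckman et al. [2022], which builds on Plumlee and Nelson [2018], does this after simulating only a small experimental set $\mathsf X$. It retains a solution if some function with the known properties of the performance function $\mu$ fits the sample means and makes that solution acceptable. With unlimited replications, what remains is the set $\mathsf S(\mathsf X)$ of solutions that exact knowledge of $\mu$ on $\mathsf X$ cannot exclude.

In both numerical examples of that paper, $\mu$ is known to be convex because its sample paths are. The procedure uses only the first of these facts. Later work adds gradient estimators [Eckman et al., 2021], treats other inferences [Zhao et al., 2025], and screens exhaustively simulated systems through confidence regions [Zhao and Eckman, 2026]. To our knowledge, none of it asks the following question: *how much screening power is lost by forgetting that the sample paths are convex?*

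We answer this question when the solution space is a simplex, as in portfolio selection and resource allocation. Suppose, for example, that each replication reports a convex loss of the return of a portfolio of $d$ assets. We show that it is enough to simulate two-asset portfolios and small perturbations of them, using common random numbers (CRN). Convexity of the paths then certifies the performance of any $d$-asset portfolio to within $\varepsilon$ from $O(d^2/\varepsilon)$ simulated solutions. For $\varepsilon$ of order $d^{-1/2}$ this number is $O(d^{5/2})$. A procedure that receives the same outputs but may assume only that $\mu$ is convex needs $e^{\Omega(d)}$ solutions. When $\varepsilon$-optimal solutions must be retained, it needs that many even if it samples sequentially.

Several ingredients have precedents. Keeping one convex model per scenario is the idea of the multicut method of Birge and Louveaux [1988], and averaging sets of possibilities across observations is standard in partial identification [Beresteanu and Molinari, 2008]. Ridge functions can be recovered from few evaluations when their form is assumed [Cohen et al., 2012]. Our confidence guarantee makes no such assumption and holds over all convex Lipschitz paths, a class whose uniform recovery suffers from the curse of dimensionality [Bonito et al., 2026]. The proofs borrow randomly placed finite differences from Lee et al. [2018] and the sampling argument of Maurey [Pisier, 1981]. The lower bounds use the standard device of altering a function where it is not sampled. Their counting arguments are relatives of entropy estimates for the $\ell_1$ ball [Schütt, 1984] and of facet bounds for polytopes that approximate a ball [Ball, 1997].

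Section 2 describes the setting, and Section 3 identifies the set that replaces $\mathsf S(\mathsf X)$. Section 4 presents the procedure and its guarantees. Section 5 contains the main results on the size of the experimental set, and Section 6 concludes. Proofs are in the appendices.

## 2 Setting and Goals

### 2.1 Stochastic Simulation

The solution space is $\mathcal X=\{x\in\mathbb R^d_+:\sum_j x(j)=1\}$, where $d\ge2$, with vertices $e_1,\dots,e_d$. Lipschitz continuity always refers to the $\ell_1$ norm, and outputs are scaled so that the known Lipschitz constant is one. Let $\mathscr M$ be the space of convex 1-Lipschitz functions on $\mathcal X$.

A *model* is a random continuous function $Y$ on $\mathcal X$ with finite mean $\mu(x)=\mathbb E\,Y(x)$. Replications $Y_1,Y_2,\dots$ are independent copies of $Y$, and using CRN means evaluating the same $Y_\ell$ at several solutions. A bar denotes an average over $\ell=1,\dots,n$. We compare two states of knowledge:

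- $\mathcal P_{\rm mean}$: the paths are 1-Lipschitz and $\mu$ is convex.
- $\mathcal P_{\rm path}$: the paths are 1-Lipschitz and convex.

Write $\operatorname{gap}(f,x)=f(x)-\min_{\mathcal X}f$. For a tolerance $\delta\ge0$, the acceptable solutions are $\mathcal A=\{x:\operatorname{gap}(\mu,x)\le\delta\}$.

### 2.2 Rank of a Sample Path

**Definition 1 (Rank)** *A function $F\in\mathscr M$ has rank at most $r$ if $F(x)=\beta^\top x+\phi(Ax)$ for some $\beta\in\mathbb R^d$, $A\in\mathbb R^{r\times d}$, and function $\phi$. The class $\mathcal P_r\subseteq\mathcal P_{\rm path}$ consists of the models whose paths have rank at most $r$ with probability one.*

The objects $\beta$, $A$, and $\phi$ are unobserved and may change from one replication to the next. Subject to the Lipschitz bound, examples include:

- *Portfolios.* A convex loss $\phi(\xi^\top x)$ of a random return has rank at most one.
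- *Bottlenecks.* A maximum of $r+1$ random affine functions has rank at most $r$.
- *Recourse.* The cost of a two-stage linear program in which $x$ enters $r$ second-stage constraints has rank at most $r$.

Low rank is not inherited by the mean. For instance, every convex quadratic is, up to scale, a mean of rank-one paths.

### 2.3 Statistical Guarantees in Screening

A *procedure* observes $Y_\ell(x)$ for finitely many pairs $(\ell,x)$ and returns a subset $\mathcal S$. Its experimental set $\mathsf X$ consists of the solutions it simulates, and its *size* is the largest possible value of $|\mathsf X|$. It is *single-stage* if the pairs are chosen, possibly at random, before any output is seen. Throughout, $0<\alpha\le1/4$, $\varepsilon>0$, $\delta+\varepsilon\le1/4$, and $1\le r\le d-1$.

**Definition 2 (Confidence)** *A procedure has confidence over a class $\mathcal P$ if $\mathbb P(x_0\in\mathcal S)\ge1-\alpha$ for every model in $\mathcal P$ and every $x_0\in\mathcal A$.*

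**Definition 3 (Resolution)** *A procedure has resolution $\varepsilon$ at rank $r$ if $\mathbb P(x_0\in\mathcal S)\le\alpha$ for every model in $\mathcal P_r$ and every $x_0$ with $\operatorname{gap}(\mu,x_0)\ge\delta+\varepsilon$.*

Let $k_{\rm path}$ be the smallest size of a single-stage procedure that has resolution $\varepsilon$ at rank $r$ and confidence over $\mathcal P_{\rm path}$. Define $k_{\rm mean}$ in the same way with $\mathcal P_{\rm mean}$. Both kinds of procedure must be powerful on the same models, and both may use CRN and any number of replications. Neither may rely on low rank for its confidence guarantee.

## 3 Screening Using Sample-Path Properties

We first set estimation error aside. Fix $\mathsf X=\{x_1,\dots,x_k\}$ and write $f(\mathsf X)$ for the restriction of $f$ to $\mathsf X$. The benchmark of Eckman et al. [2022] is
$$\mathsf S(\mathsf X)=\{x_0:\text{some } f\in\mathscr M\text{ has } f(\mathsf X)=\mu(\mathsf X)\text{ and }\operatorname{gap}(f,x_0)\le\delta\}.$$
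Unlimited replications with CRN reveal the whole joint law of $Y(\mathsf X)$. We therefore define
$$\mathsf S^{\rm path}(\mathsf X)=\{x_0: x_0\text{ is acceptable for some } Y'\in\mathcal P_{\rm path}\text{ with } Y'(\mathsf X)\overset{d}{=}Y(\mathsf X)\}.$$
Taking $f=\mathbb E\,Y'$ shows that $\mathcal A\subseteq\mathsf S^{\rm path}(\mathsf X)\subseteq\mathsf S(\mathsf X)$. A procedure that simulates only $\mathsf X$ cannot distinguish $Y$ from $Y'$. If it has confidence over $\mathcal P_{\rm path}$, it must therefore retain each member of $\mathsf S^{\rm path}(\mathsf X)$ with probability at least $1-\alpha$.

The set $\mathsf S(\mathsf X)$ always contains the best simulated solution, as the function $\max\{\mu,\min_i\mu(x_i)\}$ shows. The set $\mathsf S^{\rm path}(\mathsf X)$ need not.

**Example 1 (Screening Out Every Simulated Solution)** *Let $d=3$ and $\delta=0$, and let $\mathsf X$ consist of the three vertices and the three edge midpoints. Let $Y(x)=|x(i)-x(j)|$ for a uniformly chosen pair $\{i,j\}$. Then $\mu=2/3$ at the vertices and $\mu=1/3$ at the midpoints, so $\mathsf S(\mathsf X)$ contains the triangle spanned by the midpoints.*

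*Each replication, however, returns zero at one vertex and at the opposite midpoint. The barycenter lies between these two points, so every convex path that fits the outputs is at most zero there. Hence $\mathsf S^{\rm path}(\mathsf X)\cap\mathsf X=\emptyset$.*

In this example each replication bounds the barycenter by means of a different pair of solutions. Averaging the outputs first destroys all of these bounds.

## 4 Pathwise Plausible Screening

### 4.1 Overview

Take $n$ replications with CRN on $\mathsf X$. We measure the evidence against $x_0$ by its smallest optimality gap in any sample-average problem that fits the outputs:
$$D_n(x_0)=\min\left\{\operatorname{gap}(\bar f,x_0): f_\ell\in\mathscr M\text{ and } f_\ell(\mathsf X)=Y_\ell(\mathsf X)\text{ for }\ell=1,\dots,n\right\}.$$
The minimum is attained by the Arzelà–Ascoli theorem. *Pathwise Plausible Screening* (PPS) returns
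$$\mathcal S_n^{\rm PPS}=\{x_0: D_n(x_0)\le\delta+\tau_n\},\qquad \tau_n=\sqrt{32\log(d/\alpha)/n}.$$

### 4.2 Statistical Guarantees

**Theorem 1** *For every $n$, PPS has confidence over $\mathcal P_{\rm path}$. This remains true if $\mathsf X$ is chosen using the outputs of the same $n$ replications.*

**Theorem 2** *Fix $\mathsf X$ and a model in $\mathcal P_{\rm path}$. With probability one, each $x_0\notin\mathsf S^{\rm path}(\mathsf X)$ belongs to $\mathcal S_n^{\rm PPS}$ for only finitely many $n$.*

The cutoffs of Eckman et al. [2022] grow with $k$, and their CRN discrepancy requires $n\ge k+1$. Here $k$ does not enter the cutoff and may be much larger than $n$.

### 4.3 Optimization Problems

Screening a solution amounts to solving one linear program.

**Proposition 1** *Put $y_{\ell i}=Y_\ell(x_i)$ for $i\ge1$. Then $D_n(x_0)$ is the minimum of $\max_j n^{-1}\sum_\ell(y_{\ell0}-h_\ell(j))$ over $y_{\ell0}\in\mathbb R$, $h_\ell\in\mathbb R^d$, and $\xi_{\ell0},\dots,\xi_{\ell k}\in[-1,1]^d$, subject to*
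$$y_{\ell i}+\xi_{\ell i}^\top(x_{i'}-x_i)\le y_{\ell i'},\qquad h_\ell^\top x_i\le y_{\ell i},\qquad h_\ell(j)-h_\ell(j')\le2$$
*for all $\ell$, all $i,i'\in\{0,\dots,k\}$, and all $j,j'\in\{1,\dots,d\}$.*

## 5 Size of the Experimental Set

### 5.1 Screening with Convex Paths

Our experimental set has two parts: a grid on the $r$-dimensional faces, which bounds each path from above, and small clusters near some of the grid points, which bound it from below. Set
$$\theta=\varepsilon/28,\qquad M=\lceil(r+1)/\theta\rceil,\qquad \eta=\alpha\theta\varepsilon/(32d^3).$$
Let $\mathsf B$ consist of the $b\in\mathcal X$ that have $Mb\in\mathbb Z^d$ and at most $r+1$ nonzero coordinates. Let $\mathsf B_1\subseteq\mathsf B$ consist of those with at most $r$ nonzero coordinates among $2,\dots,d$.

Put $v_j=e_j-e_1$. Draw $U_2,\dots,U_d$ independently and uniformly from $[-1/(2d^2),1/(2d^2)]$, and let $u=d^{-1}\mathbf 1+\sum_{j\ge2}U_jv_j$. For $b\in\mathcal X$, define
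$$c_b=(1-\theta)b+\theta u,\qquad \mathsf C(b)=\{c_b\}\cup\{c_b\pm\eta v_j: j=2,\dots,d\}.$$
Every coordinate of $c_b$ is at least $\theta/(2d)>\eta$, so $\mathsf C(b)\subseteq\mathcal X$. The experimental set is
$$\mathsf X=\mathsf B\cup\bigcup_{b\in\mathsf B_1}\mathsf C(b).\tag{1}$$

**Lemma 1** *Let $F\in\mathscr M$ have rank at most $r$. Let $F^-$ and $F^+$ be the pointwise infimum and supremum of all convex functions that agree with $F$ on the set (1). Then, for every $x\in\mathcal X$,*
$$F^+(x)\le F(x)+\theta\qquad\text{and}\qquad \mathbb E\max\{F(x)-6\theta-F^-(x),\,0\}\le\alpha\varepsilon/8,$$
*where the expectation is over $u$.*

The competing functions in Lemma 1 may have any rank. The lemma holds because $F$ is affine on each slice $\{x':Ax'=Ax\}$ of the simplex, and the vertices of that slice lie on $r$-dimensional faces whatever $A$ is.

**Theorem 3** *With the experimental set (1) and $n\ge512\,\varepsilon^{-2}\log(d/\alpha)$, PPS has resolution $\varepsilon$ at rank $r$. Moreover,*
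$$k_{\rm path}\le\binom{d}{r+1}\Big(\frac{800}{\varepsilon}\Big)^r,$$
*and the set (1) has at most this many elements.*

No single-stage procedure can do substantially better.

**Theorem 4** *If $\varepsilon<1/(4(r+1))$, then*
$$k_{\rm path}\ge\frac12\binom{d}{r+1}\Big(\frac1{16\varepsilon}\Big)^r.$$

The proof of Theorem 4 uses only deterministic models. Thus a mixture of arbitrarily many rank-$r$ functions requires essentially no more simulated solutions than a single one.

### 5.2 Screening with a Convex Mean

The next result determines the cost of forgetting that the paths are convex.

**Theorem 5** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $C_0\sqrt{r/d}\le\varepsilon\le1/32$, and let $L=r\varepsilon^{-2}\log(d\varepsilon^2/r)$. Then:*

*(a) $e^{c_0L}\le k_{\rm mean}\le e^{C_0L}$.*

*(b) If $\delta\ge\varepsilon$, then every procedure, single-stage or sequential, that has confidence over $\mathcal P_{\rm mean}$ and resolution $\varepsilon$ at rank $r$ has size at least $e^{c_0L}$.*

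**Remark 1** *The lower bounds also apply to an oracle that observes $\mu(\mathsf X)$ exactly and returns $\mathsf S(\mathsf X)$, because the models compared in the proof have equal means wherever their outputs agree. No choice of discrepancy, cutoff, or sample size can therefore avoid them.*

Convex paths are also not enough without CRN. We say that a procedure uses *independent sampling* if it evaluates each $Y_\ell$ at only one solution.

**Theorem 6** *Let $d\ge24$ and $\delta\le\varepsilon=1/d$. Every single-stage procedure that uses independent sampling, has confidence over $\mathcal P_{\rm path}$, and has resolution $\varepsilon$ at rank one has size at least $\frac12\,24^{\lfloor d/24\rfloor/4}$.*

With CRN, Theorem 3 gives size $O(d^3)$ for the same task.

## 6 Conclusions and Discussions

Convexity of the sample paths can be exponentially more useful for screening than the convexity of the mean that it implies. For rank-one paths, the required number of simulated solutions is of order $d^2/\varepsilon$ with the former and $\exp(\Theta(\varepsilon^{-2}\log(d\varepsilon^2)))$ with the latter, in the range of Theorem 5. PPS does not need the rank to be low in order to be valid, so underestimating the rank costs power but not confidence.

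The results have limits. The constants are not optimized, and we have not tested PPS numerically. Its linear program has one block per replication, and the set (1) requires that the model can be run at finely spaced fractional allocations. Open questions include the optimal total number of evaluations $nk$, the corresponding bounds for other polytopes, and whether a deterministic experimental set can match Theorem 3.

## References

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1–58. Cambridge University Press, 1997.

A. Beresteanu and F. Molinari. Asymptotic properties for a class of partially identified models. *Econometrica*, 76(4):763–814, 2008.

J. R. Birge and F. V. Louveaux. A multicut algorithm for two-stage stochastic linear programs. *European Journal of Operational Research*, 34(3):384–392, 1988.

A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and J. W. Siegel. Sampling and reconstruction of convex functions. arXiv:2606.04190, 2026.

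A. Cohen, I. Daubechies, R. DeVore, G. Kerkyacharian, and D. Picard. Capturing ridge functions in high dimensions from point queries. *Constructive Approximation*, 35:225–243, 2012.

D. J. Eckman, M. Plumlee, and B. L. Nelson. Flat chance! Using stochastic gradient estimators to assess plausible optimality for convex functions. In *Proceedings of the Winter Simulation Conference*, 2021.

D. J. Eckman, M. Plumlee, and B. L. Nelson. Plausible screening using functional properties for simulations with large solution spaces. *Operations Research*, 70(6):3473–3489, 2022.

Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. In *Conference on Learning Theory*, 2018.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique, 1981.

M. Plumlee and B. L. Nelson. Plausible optima. In *Proceedings of the Winter Simulation Conference*, pages 1981–1992, 2018.

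C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory*, 40:121–128, 1984.

A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, 2009.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.

J. Zhao and D. J. Eckman. One-shot screening of simulated systems for acceptability. arXiv:2609.04400, 2026.

J. Zhao, G. Keslin, D. J. Eckman, and B. L. Nelson. Methods of plausible inference: The definitive cookbook. In *Proceedings of the Winter Simulation Conference*, 2025.

# Appendices

## A Proofs for Pathwise Plausible Screening

In this appendix we extend each $f\in\mathscr M$ to $\mathbb R^d$ by $z\mapsto\min_{x\in\mathcal X}\{f(x)+\|z-x\|_1\}$. The extension is convex and agrees with $f$ on $\mathcal X$, and its subgradients lie in $[-1,1]^d$. Here and below, $x^*$ is a minimizer of $\mu$ over $\mathcal X$.

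### A.1 Proof of Theorem 1

By optimality, the mean of the extended path has a subgradient $g^*$ at $x^*$ with $g^{*\top}(x^*-e_j)\le0$ for all $j$. For a random convex function on $\mathbb R^d$ with finite mean, every subgradient of the mean is the expectation of a measurable selection of subgradients of the path [Shapiro et al., 2009, Theorem 7.47]. Hence there are i.i.d. pairs $(Y_\ell,g_\ell)$ with $g_\ell\in\partial Y_\ell(x^*)$ and $\mathbb E\,g_\ell=g^*$.

Whatever $\mathsf X$ is, the true paths are feasible in the definition of $D_n$. Also $\min_{\mathcal X}\bar Y\ge\bar Y(x^*)+\min_j\bar g^\top(e_j-x^*)$. Therefore
$$D_n(x_0)\le\max_j\frac1n\sum_{\ell=1}^n\left[Y_\ell(x_0)-Y_\ell(x^*)+g_\ell^\top(x^*-e_j)\right].$$
For $x_0\in\mathcal A$ and each $j$, the summands are i.i.d., lie in $[-4,4]$, and have mean at most $\delta$. Hoeffding's inequality and a union bound give $\mathbb P(D_n(x_0)>\delta+\tau_n)\le d\exp(-n\tau_n^2/32)=\alpha$. $\square$

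### A.2 Proof of Theorem 2

With probability one, the empirical law of $Y_1(\mathsf X),\dots,Y_n(\mathsf X)$ converges weakly to the law of $Y(\mathsf X)$. Fix such an outcome, and suppose that $x_0\in\mathcal S_n^{\rm PPS}$ for infinitely many $n$. For each such $n$, let $Q_n$ be the empirical law of functions $f_1,\dots,f_n$ that attain $D_n(x_0)$.

The laws of $f(x_1)$ under $Q_n$ are tight, and each set $\{f\in\mathscr M:|f(x_1)|\le a\}$ is compact in the uniform norm. So $(Q_n)$ is tight, and a subsequence converges weakly to a law $Q$ on $\mathscr M$. Under $Q$, the vector $f(\mathsf X)$ has the law of $Y(\mathsf X)$. In particular, $Q$ has a finite mean and is a model in $\mathcal P_{\rm path}$.

For each $x\in\mathcal X$, the map $f\mapsto f(x_0)-f(x)$ is bounded and continuous on $\mathscr M$. Its mean under $Q_n$ is at most $\delta+\tau_n$, so its mean under $Q$ is at most $\delta$. Thus $x_0\in\mathsf S^{\rm path}(\mathsf X)$. $\square$

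### A.3 Proof of Proposition 1

Given a feasible point of the program, let
$$f_\ell(x)=\max\Big\{h_\ell^\top x,\ \max_{0\le i\le k}\big[y_{\ell i}+\xi_{\ell i}^\top(x-x_i)\big]\Big\}.$$
Then $f_\ell\in\mathscr M$, $f_\ell(x_i)=y_{\ell i}$ for $i=0,\dots,k$, and $\min_{\mathcal X}\bar f\ge\min_j\bar h(j)$. Hence $D_n(x_0)$ is at most the objective value.

Conversely, let $f_1,\dots,f_n$ attain $D_n(x_0)$, and let $\hat x$ minimize $\bar f$ over $\mathcal X$. There are $g_\ell\in\partial f_\ell(\hat x)$ with $\bar g^\top(e_j-\hat x)\ge0$ for all $j$. Take $y_{\ell0}=f_\ell(x_0)$, $\xi_{\ell i}\in\partial f_\ell(x_i)$, and $h_\ell(j)=f_\ell(\hat x)+g_\ell^\top(e_j-\hat x)$. This point is feasible, and its objective value is at most $\bar f(x_0)-\bar f(\hat x)=D_n(x_0)$. $\square$

## B Proofs of the Upper Bounds

Let $\zeta$ be a subgradient of $F\in\mathscr M$ at a relative interior point $c$ of $\mathcal X$, and let $\mathbf 1^\top v=0$. Applying the subgradient inequality at $c\pm tv$ for small $t$ gives
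$$|\zeta^\top v|\le\|v\|_1,\qquad\text{and}\qquad \zeta^\top v=\beta^\top v\ \text{ if } F(x)=\beta^\top x+\phi(Ax)\text{ and } Av=0.\tag{2}$$
For $b\in\mathcal X$, define
$$J(F,b)=\sum_{j=2}^d J_j,\qquad J_j=\frac{F(c_b+\eta v_j)+F(c_b-\eta v_j)-2F(c_b)}{\eta}\ge0.$$

**Lemma 2** *For fixed $F\in\mathscr M$ and $b\in\mathcal X$, we have $\mathbb E\,J(F,b)\le\alpha\varepsilon/8$. If $f$ is convex on $\mathcal X$ and $|f-F|\le\omega$ on $\mathsf C(b)$, then for every subgradient $\zeta$ of $F$ at $c_b$ and every $x\in\mathcal X$,*
$$f(x)\ge F(c_b)+\zeta^\top(x-c_b)-J(F,b)-5\omega/\eta.$$

### B.1 Proof of Lemma 2

Fix $j$ and condition on the $U_i$ with $i\ne j$. Then $c_b=c'+tv_j$, where $c'$ is fixed and $t$ is uniform on an interval $[t_0,t_1]$ of length $\theta/d^2$. Let $s(t)=[F(c'+(t+\eta)v_j)-F(c'+tv_j)]/\eta$, so that $|s|\le2$ and $J_j=s(t)-s(t-\eta)$. Then
$$\int_{t_0}^{t_1}J_j\,dt=\int_{t_1-\eta}^{t_1}s(t)\,dt-\int_{t_0-\eta}^{t_0}s(t)\,dt\le4\eta.$$
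Summing over $j$ gives $\mathbb E\,J(F,b)\le4\eta d^3/\theta=\alpha\varepsilon/8$.

Let $\xi$ be a subgradient of $f$ at $c_b$. The number $\zeta^\top v_j$ lies between the backward and forward difference quotients of $F$ along $v_j$, which differ by $J_j$. The number $\xi^\top v_j$ lies between those of $f$, each of which is within $2\omega/\eta$ of its counterpart for $F$. Hence $|(\xi-\zeta)^\top v_j|\le J_j+2\omega/\eta$.

Now $x-c_b=\sum_{j\ge2}\lambda_jv_j$ with $|\lambda_j|\le1$ and $\sum_j|\lambda_j|\le2$. So $|(\xi-\zeta)^\top(x-c_b)|\le J(F,b)+4\omega/\eta$. The claim follows from $f(x)\ge f(c_b)+\xi^\top(x-c_b)$, $f(c_b)\ge F(c_b)-\omega$, and $\eta\le1$. $\square$

### B.2 Proof of Lemma 1

Write $F(x)=\beta^\top x+\phi(Ax)$, and let $f$ be any convex function that agrees with $F$ on $\mathsf X$.

*Rounding.* Let $z\in\mathcal X$ have at most $r+1$ nonzero coordinates. The polytope
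$$\Big\{y:\lfloor Mz(j)\rfloor\le y(j)\le\lceil Mz(j)\rceil\text{ for all } j,\ \textstyle\sum_jy(j)=M\Big\}$$
contains $Mz$. Its vertices are integral: at a vertex, at least $d-1$ coordinates are at their bounds, and the sum determines the last. Thus $z$ is a convex combination of points $b\in\mathsf B$ whose supports lie in that of $z$ and which satisfy $\|b-z\|_1\le(r+1)/M\le\theta$. It follows that $f(z)\le F(z)+\theta$.

*Upper bound.* The slice $\{z\in\mathcal X:Az=Ax\}$ is defined by nonnegativity and $r+1$ equations, so its vertices have at most $r+1$ nonzero coordinates. Write $x=\sum_i\lambda_iz_i$ as a convex combination of these vertices. Since $F$ is affine on the slice,
$$f(x)\le\sum_i\lambda_if(z_i)\le\sum_i\lambda_iF(z_i)+\theta=F(x)+\theta.$$

*Lower bound.* Consider minimizing $\sum_{j\ge2}z(j)$ over $z(2),\dots,z(d)\ge0$ subject to the $r$ equations $\sum_{j\ge2}z(j)Av_j=A(x-e_1)$. The coordinates of $x$ are feasible, so a basic optimal solution has sum at most one and at most $r$ nonzero entries. Setting $z(1)=1-\sum_{j\ge2}z(j)$ gives $z\in\mathcal X$ with $Az=Ax$.

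Rounding $z$ gives a point $b\in\mathsf B_1$, not depending on $u$, with $\|z-b\|_1\le\theta$ and hence $\|z-c_b\|_1\le3\theta$. Let $\zeta$ be a subgradient of $F$ at $c_b$. By (2), $\zeta^\top(x-z)=F(x)-F(z)$, and so
$$F(c_b)+\zeta^\top(x-c_b)=F(x)-\left[F(z)-F(c_b)-\zeta^\top(z-c_b)\right]\ge F(x)-6\theta.$$
Lemma 2 with $\omega=0$ gives $F^-(x)\ge F(x)-6\theta-J(F,b)$, and it also bounds the mean of $J(F,b)$. $\square$

### B.3 Proof of Theorem 3

Let the model be in $\mathcal P_r$, and let $\operatorname{gap}(\mu,x_0)\ge\delta+\varepsilon$. Put $E_\ell=\max\{Y_\ell(x_0)-6\theta-Y_\ell^-(x_0),0\}$. Since $u$ is independent of the paths, Lemma 1 gives $\mathbb E\,\bar E\le\alpha\varepsilon/8$. By Markov's inequality, $\mathbb P(\bar E\ge\varepsilon/4)\le\alpha/2$.

The differences $Y_\ell(x_0)-Y_\ell(x^*)$ lie in $[-2,2]$, so Hoeffding's inequality gives
$$\mathbb P\big(\bar Y(x_0)-\bar Y(x^*)<\delta+3\varepsilon/4\big)\le\exp(-n\varepsilon^2/128)\le\alpha/2.$$
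Every feasible $\bar f$ satisfies $\operatorname{gap}(\bar f,x_0)\ge\bar f(x_0)-\bar f(x^*)$. Outside the two exceptional events, Lemma 1 therefore yields
$$D_n(x_0)\ge\bar Y(x_0)-\bar Y(x^*)-7\theta-\bar E>\delta+\varepsilon/4\ge\delta+\tau_n.$$
This proves the resolution claim.

Each $r$-dimensional face contains $\binom{M+r}{r}$ grid points. Since $M+r\le(r+1)(1/\theta+1)\le58r/\varepsilon$, this number is at most $(58e/\varepsilon)^r$. Using $d\binom{d-1}{r}=(r+1)\binom d{r+1}$, we obtain
$$|\mathsf X|\le\left[\binom d{r+1}+2d\binom{d-1}r\right]\Big(\frac{58e}\varepsilon\Big)^r=(2r+3)\binom d{r+1}\Big(\frac{58e}\varepsilon\Big)^r.$$
Finally, $2r+3\le5^r$ and $290e<800$. Theorem 1 supplies the confidence guarantee. $\square$

### B.4 Proof of the Upper Bound in Theorem 5(a)

Let $m=\lceil1728r/\varepsilon^2\rceil$ and $\mathsf B'=\{b\in\mathcal X:mb\in\mathbb Z^d\}$. Take $\mathsf X=\mathsf B'\cup\bigcup_{b\in\mathsf B'}\mathsf C(b)$. For large $C_0$ we have $m\le d$ and
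$$|\mathsf X|\le2d\binom{d+m-1}{m}\le(2ed/m)^{2m}\le e^{C_0L}.$$

*Procedure.* Let $F=\mu-\mu(e_1)$, $\widehat F=\bar Y-\bar Y(e_1)$, and $\omega=\eta\varepsilon/100$. Since $|Y(x)-Y(e_1)|\le2$, Hoeffding's inequality gives an $n$ such that, for every model in $\mathcal P_{\rm mean}$, the event $\max_{\mathsf X}|\widehat F-F|\le\omega/2$ has probability at least $1-\alpha/2$. Retain $x_0$ if some $f\in\mathscr M$ has $\max_{\mathsf X}|f-\widehat F|\le\omega/2$ and $\operatorname{gap}(f,x_0)\le\delta$. The choice $f=F$ proves confidence over $\mathcal P_{\rm mean}$.

*Approximation by the grid.* Let the model be in $\mathcal P_r$. For $\mathbf 1^\top v=0$, define
$$\|v\|_Y=\sup\{|Y(x+tv)-Y(x)|/t: t>0\text{ and } x,\,x+tv\in\mathcal X\}.$$
This equals the supremum of $|\zeta^\top v|$ over subgradients $\zeta$ of $Y$ at relative interior points, so it is a seminorm. By (2), after adding multiples of $\mathbf 1$, these subgradients lie in $V\cap[-1,1]^d$, where $V$ is spanned by $\beta$, $\mathbf 1$, and the rows of $A$.

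Given $x\in\mathcal X$, draw indices $j_1,\dots,j_m$ independently from the distribution $x$, and let $b=m^{-1}\sum_ie_{j_i}\in\mathsf B'$. With independent uniform signs $\sigma_i$, symmetrization gives, for a fixed path,
$$\mathbb E\|b-x\|_Y\le\frac2m\,\mathbb E\sup_{\zeta\in V\cap[-1,1]^d}\Big|\sum_i\sigma_i\zeta(j_i)\Big|\le2\sqrt{\frac{r+2}m}\le\frac\varepsilon{12}.$$
For the middle inequality, note that the vectors $(\zeta(j_i))_i$ have Euclidean norm at most $\sqrt m$ and lie in a subspace of dimension at most $r+2$. The projection of $\sigma$ onto that subspace has expected norm at most $\sqrt{r+2}$.

Let $\|v\|_*=\mathbb E\|v\|_Y\le\|v\|_1$. By Fubini's theorem, every $x$ is within $\varepsilon/12$ of $\mathsf B'$ in this seminorm. Also $|F(x)-F(x')|\le\|x-x'\|_*$, so subgradients of $F$ at relative interior points satisfy $|\zeta^\top v|\le\|v\|_*$.

*Resolution.* Let $\operatorname{gap}(\mu,x_0)\ge\delta+\varepsilon$, and let $b,b^*\in\mathsf B'$ approximate $x_0$ and $x^*$ as above. With probability at least $1-\alpha$, both $\max_{\mathsf X}|\widehat F-F|\le\omega/2$ and $J(F,b)<\varepsilon/4$ hold. Any $f$ allowed by the procedure is then within $\omega$ of $F$ on $\mathsf X$. Since $\|x_0-c_b\|_*\le\varepsilon/12+2\theta$, Lemma 2 gives
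$$f(x_0)\ge F(x_0)-2\Big(\frac\varepsilon{12}+2\theta\Big)-\frac\varepsilon4-\frac\varepsilon{20}.$$
In addition, $f(b^*)\le F(x^*)+\varepsilon/12+\omega$. The error terms sum to less than $3\varepsilon/4$. Hence $\operatorname{gap}(f,x_0)>\delta$, and $x_0$ is screened out. $\square$

## C Proofs of the Lower Bounds

**Lemma 3** *Let $w$ be uniform on a finite set. Suppose that for each $w$ there are models $Y_w\in\mathcal P_r$ and $Y'_w\in\mathcal P$, a solution $x_w$, and a Borel set $T_w$ such that:*

1. *$x_w$ has gap at least $\delta+\varepsilon$ under $Y_w$ and is acceptable under $Y'_w$;*
2. *$Y_w=Y'_w$ outside $T_w$;*
3. *$\mathbb P(x\in T_w)\le p$ for every fixed $x\in\mathcal X$.*

*Then every single-stage procedure with confidence over $\mathcal P$ and resolution $\varepsilon$ at rank $r$ has size at least $1/(2p)$. If $Y_w$ does not depend on $w$, the same bound holds for sequential procedures. Under independent sampling, condition 2 may be weakened to $Y_w(x)\overset d=Y'_w(x)$ for each $x\notin T_w$.*

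### C.1 Proof of Lemma 3

Couple the runs under $Y_w$ and $Y'_w$ so that they coincide unless a solution in $T_w$ is simulated. The solution $x_w$ is retained with probability at most $\alpha$ in the first run and at least $1-\alpha$ in the second. Hence, under $Y_w$,
$$\mathbb P(\mathsf X\cap T_w\ne\emptyset)\ge1-2\alpha\ge1/2.$$
In each case of the lemma, the law of $\mathsf X$ under $Y_w$ does not depend on $w$. Averaging over $w$ gives $1/2\le p\,\mathbb E|\mathsf X|$. $\square$

### C.2 Proof of Theorem 4

On each $r$-dimensional face, choose a maximal set of points with pairwise $\ell_1$ distances greater than $8\varepsilon$. The balls of radius $8\varepsilon$ around these points cover the face. Projecting onto $r$ of the face's coordinates maps the face onto a set of volume $1/r!$ and each ball into a set of volume $(16\varepsilon)^r/r!$. So there are at least $(16\varepsilon)^{-r}$ points on each face.

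Move each point halfway to the barycenter of its face, and let $W$ be the resulting collection over all faces. Points of $W$ on the same face are more than $4\varepsilon$ apart. Each point has exactly $r+1$ nonzero coordinates, all at least $1/(2(r+1))$, so points on different faces are at least $1/(r+1)>4\varepsilon$ apart.

For $w\in W$, choose $j_0$ in the support of $w$, and define the deterministic models
$$Y_w(x)=\sum_{j\ne j_0}|x(j)-w(j)|,\qquad Y'_w=\max\{Y_w,\varepsilon\}.$$
Both belong to $\mathscr M$. Only $r$ terms of $Y_w$ are nonlinear on $\mathcal X$, so $Y_w$ has rank at most $r$.

Since $Y_w(x)\ge\frac12\|x-w\|_1$, the sets $T_w=\{Y_w\le\varepsilon\}$ are disjoint, and $Y_w\ge1/2$ at some vertex. By continuity there is an $x_w$ with $Y_w(x_w)=\delta+\varepsilon$, and it is acceptable under $Y'_w$. Apply Lemma 3 with $\mathcal P=\mathcal P_{\rm path}$ and $p=1/|W|$. $\square$

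### C.3 Proof of the Lower Bound in Theorem 5(a)

Set $t=\lfloor(32\varepsilon)^{-2}\rfloor\ge1$, $m=rt$, and $q=\lfloor(d-1)/m\rfloor$. Then
$$\frac1{46\sqrt t}\le\varepsilon\le\frac1{32\sqrt t},\qquad q\ge\frac{d\varepsilon^2}r\ge C_0^2,\qquad m\log q\ge\frac L{2048}.\tag{3}$$
Choose disjoint *groups* $G_1,\dots,G_m\subseteq\{1,\dots,d-1\}$ of size $q$. Partition $\{1,\dots,d\}$ into *blocks* $I_1,\dots,I_r$, each containing $t$ groups. For $w\in G_1\times\dots\times G_m$, let $z_w=m^{-1}\sum_ie_{w_i}$.

With independent uniform signs $\sigma_j$, define
$$R(v)=\frac14\sum_{s=1}^r\Big|\sum_{j\in I_s}\sigma_jv(j)\Big|,\qquad N(v)=\mathbb E\,R(v).$$
Both functions are convex and $\frac14$-Lipschitz. Jensen's inequality gives $N(v)\ge\frac14\|v\|_\infty$. Khinchin's inequality with its sharp constant [Szarek, 1976] gives
$$\frac1{4\sqrt2}\sum_s\|v_{I_s}\|_2\le N(v)\le\frac14\sum_s\|v_{I_s}\|_2.\tag{4}$$

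Let $Y_w(x)=R(x-z_w)$. This model belongs to $\mathcal P_r$ and has mean $\mu_w(x)=N(x-z_w)$. Put
$$Y'_w=Y_w+\max\{\varepsilon-\mu_w,0\},\qquad T_w=\{\mu_w\le\varepsilon\}.$$
The paths of $Y'_w$ are $\frac12$-Lipschitz and its mean is $\max\{\mu_w,\varepsilon\}$, so $Y'_w\in\mathcal P_{\rm mean}$. Because $\mu_w(e_d)\ge1/4$, there is an $x_w$ with $\mu_w(x_w)=\delta+\varepsilon$. It is acceptable under $Y'_w$.

Suppose that $w$ and $w'$ differ in $h_s\le t$ groups of block $s$, and let $h=\sum_sh_s$. By (4),
$$N(z_w-z_{w'})\ge\frac1{4m}\sum_s\sqrt{h_s}\ge\frac h{4m\sqrt t}.$$
If $T_w$ and $T_{w'}$ intersect, the left side is at most $2\varepsilon$, and (3) gives $h\le m/4$. Thus, if $x\in T_{w'}$, every $w$ with $x\in T_w$ agrees with $w'$ in at least $3m/4$ positions. For $q\ge4$, it follows that
$$\mathbb P(x\in T_w)\le2^mq^{-3m/4}\le q^{-m/4}.\tag{5}$$
Lemma 3 gives $k_{\rm mean}\ge\frac12q^{m/4}$. By (3), this is at least $e^{c_0L}$ when $C_0$ is large and $c_0$ is small. $\square$

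### C.4 Proof of Theorem 5(b)

Keep the notation of Appendix C.3, and let $\bar z$ be the average of the $z_w$. The affine map
$$\Lambda(x)=x+x(d)(\bar z-e_d)-\bar z$$
does not increase $\ell_1$ distances, and it satisfies $\Lambda(e_d)=0$ and $\Lambda(z_w)=z_w-\bar z$. Consider the single model
$$Y(x)=(\delta-\varepsilon)(1-x(d))+R(\Lambda(x)),$$
which belongs to $\mathcal P_r$. Since $\delta\ge\varepsilon$, its mean is nonnegative, and it vanishes at $e_d$. Each block of $z_w-\bar z$ has squared Euclidean norm $t(1-1/q)/m^2\ge t/(2m^2)$. By (3) and (4), $N(z_w-\bar z)\ge1/(8\sqrt t)\ge4\varepsilon$. So $x_w=z_w$ has gap at least $\delta+\varepsilon$.

Let $Z$ be the dual unit ball of the norm $N$, so that $N(v)=\max_{\zeta\in Z}\zeta^\top v$. By (4), every $\zeta\in Z$ has $\|\zeta_{I_s}\|_2\le1/4$ for all $s$. Define
$$N_w(v)=\max\{\zeta^\top v:\zeta\in Z,\ \zeta^\top(z_w-\bar z)\le\varepsilon\},\qquad Y'_w=Y+(N_w-N)\circ\Lambda.$$
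The paths of $Y'_w$ have Lipschitz constant at most $\delta-\varepsilon+3/4\le1$. Its mean $(\delta-\varepsilon)(1-x(d))+N_w(\Lambda(x))$ is convex and nonnegative, and is at most $\delta$ at $z_w$. Hence $Y'_w\in\mathcal P_{\rm mean}$, and $z_w$ is acceptable under $Y'_w$. Let $T_w=\{x:N_w(\Lambda(x))<N(\Lambda(x))\}$.

It remains to bound $\mathbb P(x\in T_w)$ for a fixed $x$. Choose $\zeta\in Z$ attaining $N(\Lambda(x))$, and put $a=4\zeta$, so that $\|a\|_2^2\le r$. If $x\in T_w$, then $a^\top(z_w-\bar z)>4\varepsilon\ge1/(12\sqrt t)$. For $q\ge576$ we have $|a^\top\bar z|\le\sqrt{r/(mq)}\le1/(24\sqrt t)$. So $x\in T_w$ implies
$$a^\top z_w>\frac1{24\sqrt t}.$$

Call an index $j$ *large* if $a(j)>1/(48\sqrt t)$. There are at most $48^2m$ large indices. If $H$ of the indices $w_1,\dots,w_m$ are large, the Cauchy–Schwarz inequality gives
$$a^\top z_w\le\frac1{48\sqrt t}+\frac{\sqrt{Hr}}m.$$
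Thus $x\in T_w$ implies $H>m/48^2$.

The variable $H$ is a sum of independent Bernoulli variables with total mean at most $\lambda=48^2m/q$. The Chernoff bound $\mathbb P(H\ge y)\le(e\lambda/y)^y$, valid for $y\ge\lambda$, gives
$$\mathbb P(x\in T_w)\le\big(48^4e/q\big)^{m/48^2}\le q^{-m/4608}$$
once $C_0\ge48^4e$. The sequential case of Lemma 3 shows that the size is at least $\frac12q^{m/4608}$. By (3), this is at least $e^{c_0L}$ when $C_0$ is large and $c_0$ is small. $\square$

### C.5 Proof of Theorem 6

Take $m=\lfloor d/24\rfloor$ disjoint groups of size $q=24$ in $\{1,\dots,d\}$, and define $z_w$ as before. Let $a$ be uniform on the Euclidean unit sphere, and let $\kappa=\mathbb E|a(1)|$. Since $\mathbb E\,a(1)^2=1/d$ and $\mathbb E\,a(1)^4\le3/d^2$, Hölder's inequality gives $\kappa\ge(3d)^{-1/2}$. Define
$$Y_w(x)=|a^\top(x-z_w)|,\qquad Y'_w(x)=|a(1)|\max\{\|x-z_w\|_2,\ \varepsilon/\kappa\}.$$
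Then $Y_w\in\mathcal P_1$ and $Y'_w\in\mathcal P_{\rm path}$. Their means are $\mu_w(x)=\kappa\|x-z_w\|_2$ and $\max\{\mu_w,\varepsilon\}$. By rotational invariance, $Y_w(x)$ and $Y'_w(x)$ have the same law for each $x$ outside $T_w=\{\mu_w\le\varepsilon\}$.

At a vertex outside the support of $z_w$, we have $\mu_w\ge\kappa\ge2/d\ge\delta+\varepsilon$. So there is an $x_w$ with $\mu_w(x_w)=\delta+\varepsilon$, and it is acceptable under $Y'_w$.

If $T_w$ and $T_{w'}$ intersect and $w,w'$ differ in $h$ positions, then $\kappa\sqrt{2h}/m\le2/d$. Hence $h\le6m^2/d\le m/4$, and (5) holds. The independent-sampling case of Lemma 3 gives the result. $\square$
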